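\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist{itemsep=1pt,topsep=3pt,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cK}{\mathcal K}

\title{Around the Ring: A Renewal Law for Overloaded\\ FIFO Networks with Disjoint Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valse and Jannesari model a collapsed LLM agent server as one overloaded fluid FIFO queue and prove that it converges to a self-similar regime. We extend this limit law to networks and to a stochastic engine with caches. Consider a FIFO network with finitely many classes, Markov routing and arbitrary positive class-dependent costs. If no two directed cycles of its routing graph share a station, then at every load it has a unique steady regime, and any path that obeys the fluid equations on $[0,t]$ up to an error $e\le t$ stays within $Ce^\beta t^{1-\beta}$ of that regime, for some $\beta>0$. Hence every fluid solution converges at a power-law rate, and the solution from the empty state is unique. The condition on the graph is exact: every other graph carries a network with two steady regimes. In an overloaded prefill--decode pipeline the regime is set by the largest Perron root among the stages, which need not belong to the stage with the largest load. Finally, consider a ring of FIFO stations with Poisson arrivals, bounded additive costs, bounded concurrency, finite-mean tool times and finite caches of private contexts. If some station is overloaded when every request misses, this engine converges to the regime almost surely, under any eviction rule. We do not determine the best $\beta$, and we do not extend the exact virtual origin of the one-server law.
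\end{abstract}

\section{Introduction}

An agent session comes back to its serving engine once per turn, with a longer prompt each time. If the queue is deep, the session's cached prefix is gone before its next turn is admitted. The turn then pays for its whole prompt, and the queue becomes deeper still. This trap has been observed on colocated engines~\cite{VJ,HL} and on engines that run prefill and decode as separate stages~\cite{Lu}.

Valse and Jannesari~\cite{VJ} describe the trap by \emph{model F}, a single fluid FIFO server at which a finished turn rejoins the queue. Sessions arrive at rate $\lambda$ and have a bounded number $T$ of turns. Turn $k$ is reached with probability $G_k=P(T\ge k)$ and costs $c_k$. Their main theorem says that if $\lambda\sum_kc_kG_k>1$, then from every state the gap between turns grows as $(z-1)t$, sessions complete at rate $\lambda E[z^{-T}]$, and the turn mix becomes proportional to $G_kz^{-k}$. Here $z>1$ is the Perron root, the solution of $\lambda\sum_kc_kG_kz^{-k}=1$.

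\paragraph{The question.} How far does this law reach? Its proof is linear because one overloaded server never idles. With several stations, which of them is busy depends on the mix of classes, and the mix depends on earlier waits. FIFO networks with class-dependent costs can oscillate with growing amplitude~\cite{Br94,Se}, and they can have several steady solutions~\cite{KKRV}. Moreover, an engine is discrete and random, runs requests concurrently and has a cache. Its convergence to model~F is left unproved in~\cite{VJ}. A later paper~\cite{VSJ} proves that a stochastic single queue with an LRU cache is almost surely trapped in overload, with a lower bound on the growth of its backlog.

\paragraph{Contributions.}
\begin{enumerate}[(1)]
\item \textbf{The law on networks} (\S\ref{sec:N}). For finitely many classes with arbitrary positive costs, on any routing graph whose cycles are disjoint, every solution converges to one steady regime at a power-law rate (Theorem~\ref{thm:main}). The bound also holds for approximate solutions.
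\item \textbf{The exact range of the law} (\S\ref{sec:N}). On any graph in which two cycles meet, some network has two steady regimes (Proposition~\ref{prop:converse}).
\item \textbf{Pipelines in closed form} (\S\ref{sec:N}). If every turn passes through the same stages and one of them is overloaded, the largest Perron root replaces $z$ (Corollary~\ref{cor:pipe}).
\item \textbf{The law on a stochastic engine} (\S\ref{sec:E}). On an overloaded ring with Poisson arrivals, bounded additive costs, bounded concurrency, finite-mean tool times and finite private caches, the law holds almost surely (Theorem~\ref{thm:engine}). That almost every request misses is here a conclusion.
\end{enumerate}
All results concern mathematical models; we report no experiments.

\section{Model N: a renewal law for networks}\label{sec:N}

\paragraph{Model N.} There are $S$ stations and $K$ classes. Class $k$ is served at station $j(k)$ and costs $c_k>0$. The set $\cK_j$ of classes at station $j$ is nonempty. New mass joins class $k$ at rate $\lambda_k\ge0$, and a fraction $P_{kl}$ of the completed class-$k$ mass becomes class $l$. The matrix $P$ is substochastic with spectral radius below 1. We assume that the nominal flows $\bar a=(I-P^\top)^{-1}\lambda$ are positive, and call $\bar\rho_j=\sum_{k\in\cK_j}c_k\bar a_k$ the \emph{nominal load}.

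A \emph{path} consists of nonnegative non-decreasing functions $A_k$ (mass joined, initial mass included) and $D_k$ (mass completed), with $D_k(0)=0$. Put $V_j=\sum_{k\in\cK_j}c_k(A_k-D_k)$. A \emph{solution} is a continuous path on $[0,\infty)$ with $D_k\le A_k$ such that
\begin{enumerate}[(N1)]
\item $A_l(t)=A_l(0)+\lambda_lt+\sum_kP_{kl}D_k(t)$;
\item the idle time $t-\sum_{k\in\cK_j}c_kD_k(t)$ is non-decreasing, and constant on every interval on which $V_j>0$;
\item $D_k(t+V_j(t))=A_k(t)$ for $k\in\cK_j$.
\end{enumerate}
These are the usual FIFO fluid equations~\cite{Br96,CZ}. Model~F is the case $S=1$, with one class per turn and $P_{k,k+1}=G_{k+1}/G_k$.

The \emph{routing graph} has an edge $i\to j$ if $P_{kl}>0$ for some $k\in\cK_i$ and $l\in\cK_j$. A graph is \emph{cycle-disjoint} if no two distinct directed cycles share a vertex, loops counting as cycles. One example is a one-way ring, on which sessions may enter and leave anywhere and make any number of laps. Another is any acyclic arrangement of such rings.

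\paragraph{Steady regimes.} A \emph{steady regime} is a solution $(a,d,z)$ of
\begin{equation}\label{eq:steady}
a_l=\lambda_l+\sum_kd_kP_{kl},\qquad d_k=\frac{a_k}{z_{j(k)}},\qquad z_j=\max(1,\rho_j),\quad\text{where }\rho_j=\sum_{k\in\cK_j}c_ka_k .
\end{equation}
One always exists, and it gives the solution $A_k=a_kt$, $D_k=d_kt$ (Lemma~\ref{lem:basic}). In this solution, mass that joins station $j$ at time $t$ leaves it at time $z_jt$.

\paragraph{Approximate solutions.} For any path put
\[
W_j(x)=\sum_{k\in\cK_j}c_kA_k(x),\qquad I_j(x)=\sup_{0\le x'\le x}\bigl(x'-W_j(x')\bigr)^+ .
\]
So $I_j$ is the idle time of a unit-rate server fed with the work $W_j$. The path has \emph{defect at most $e$ on $[0,t]$} if, for all $x\le t$, all classes $l$ and all stations $j$,
\begin{enumerate}[(D1)]
\item $|A_l(x)-\lambda_lx-\sum_kP_{kl}D_k(x)|\le e$;
\item $|\sum_{k\in\cK_j}c_kD_k(x)-(x-I_j(x))|\le e$;
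\item there is $x'\le x$ with $|D_k(x)-A_k(x')|\le e$ for every $k\in\cK_j$.
\end{enumerate}
The path need not be continuous.

\paragraph{Orbits.} Let the routing graph be cycle-disjoint and fix a steady regime. Each strongly connected component is a cycle or a single station without a loop (Lemma~\ref{lem:basic}). Fix a component with $p$ stations. List them in cyclic order and periodically as $(j_n)_{n\in\mathbb Z}$, and write $\cK(n)=\cK_{j_n}$. For a class $l$ of the component, let
\[
\tilde\lambda_l=\lambda_l+\sum_{k\text{ outside the component}}d_kP_{kl}
\]
be its steady inflow from outside.

Think of a massless marker that joins station $j_0$ at time $s$ and queues at each station in turn. Its $n$-th move is at time $u_n(s)$, when the station it leaves has completed mass $X_{n,k}(s)$ of class $k$. Formally, the \emph{initial data} are $u_0(s)=s$ and non-decreasing $1/c_k$-Lipschitz functions $X_{0,k}$, $k\in\cK(-1)$, on an interval $[0,t]$, with $X_{0,k}(0)=0$. For $n\ge0$ define
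\begin{equation}\label{eq:orbit}
\begin{gathered}
X_{n+1,l}=\tilde\lambda_lu_n+\sum_{k\in\cK(n-1)}P_{kl}X_{n,k}\quad(l\in\cK(n)),\qquad w_n=\sum_{l\in\cK(n)}c_lX_{n+1,l},\\
u_{n+1}(s)=w_n(s)+\max_{0\le s'\le s}\bigl(u_n(s')-w_n(s')\bigr).
\end{gathered}
\end{equation}
At one station that never idles, the maximum is constant and \eqref{eq:orbit} reduces to the linear renewal recursion of~\cite{VJ}. In general it is nonlinear and couples different markers.

\begin{lemma}[the orbit recursion contracts]\label{lem:orbit}
One can choose the first station $j_0$ and constants $L$, $C$ and $\theta\in(0,1)$ so that, for all initial data, all $s$, all $n\ge L$ and all $k\in\cK(n-1)$,
\[
|X_{n,k}(s)-d_ku_n(s)|\le C\theta^nu_n(s).
\]
\end{lemma}

\begin{theorem}[one regime attracts every state]\label{thm:main}
Let the routing graph of model~N be cycle-disjoint. Then there is exactly one steady regime, and there are constants $C<\infty$ and $\beta\in(0,1)$, depending only on the network, with the following properties.
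\begin{enumerate}[(a)]
\item If a path has defect at most $e\le t$ on $[0,t]$, then for every class $k$ and every $x\le t$,
\[
|A_k(x)-a_kx|+|D_k(x)-d_kx|\le Ce^\beta t^{1-\beta}.
\]
\item Every solution with initial mass $m=\sum_kA_k(0)$ satisfies this bound with $e=m$, for all $t\ge m$. In particular
\[
V_j(t)=(z_j-1)t+O(m^\beta t^{1-\beta}),\qquad A_k(t)-D_k(t)=(a_k-d_k)t+O(m^\beta t^{1-\beta}).
\]
The only solution from the empty state is the steady one.
\end{enumerate}
\end{theorem}

\begin{proposition}[the graph condition is exact]\label{prop:converse}
Let $\mathcal G$ be a directed graph that is not cycle-disjoint. Some network whose routing graph is a subgraph of $\mathcal G$ has two steady regimes, in which different stations hold the backlog.
\end{proposition}

\noindent Subgraphs of cycle-disjoint graphs are cycle-disjoint. So the law holds for every workload routed along $\mathcal G$ if and only if $\mathcal G$ is cycle-disjoint.

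\begin{corollary}[pipelines]\label{cor:pipe}
Let sessions arrive at rate $\lambda$ and have a bounded number $T$ of turns, with $G_k=P(T\ge k)$. Let turn $k$ visit stages $1,\dots,S$ in order, at costs $c_{jk}>0$. Let $\zeta_j>0$ solve $\lambda\sum_kc_{jk}G_k\zeta_j^{-k}=1$, and suppose that $z=\max_j\zeta_j>1$. Put
\[
\omega_j=\lambda\sum_kc_{jk}G_kz^{1-k},\qquad y_j=\max(1,\omega_1,\dots,\omega_j).
\]
Then $y_S=z$, and in every solution, as $t\to\infty$:
\begin{enumerate}[(a)]
\item a turn that joins stage 1 at time $t$ leaves stage $j$ at time $(y_j+o(1))t$;
\item the mix of the turns that have passed each stage becomes proportional to $G_kz^{-k}$;
\item sessions complete at rate $\lambda E[z^{-T}]$, and the backlog grows at rate $\lambda(1-E[z^{-T}])$.
\end{enumerate}
\end{corollary}

\noindent For $S=1$ these are the limits in \cite[Theorem~1(a)]{VJ}. For $S>1$ the stage that limits the trap need not be the one with the largest nominal load. Take $T=2$, prefill costs $(1,9)$ and decode costs $(4,4)$. Prefill has the larger nominal load at every $\lambda$. But the two roots cross at $\zeta=5/3$, and for $\lambda>25/96$ decode has the larger root. The trap favours first turns, and these are cheap only for prefill.

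\paragraph{Proof idea.} Divide each quantity in \eqref{eq:orbit} by its steady value, and compare the recursion with averaging from two sides. The \emph{values} are at least a weighted average of the previous values, with weights that correspond to waiting at exactly the stations with $z_j>1$. The \emph{derivatives} in $s$ are at most a weighted average of the previous derivatives, with weights that depend on where this marker actually waits. The two sets of weights differ, and the second is unknown. On a ring, however, all such averages put a fixed positive weight on one common coordinate after a bounded number of steps. So the integral of the largest derivative and the smallest value approach each other geometrically. An approximate solution follows the recursion for $n$ steps with error $O(\Lambda^ne)$, for a constant $\Lambda$, and balancing this against $\theta^nt$ gives the theorem. Appendix~\ref{app:N} has the proofs.

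\paragraph{What is new.} Equation \eqref{eq:steady} is the steady-solution equation of Khanin et al.~\cite{KKRV}. They prove that its solution is unique for re-entrant lines whose costs depend only on the station, and for some lines with unequal costs. They also give a line with several solutions, and Proposition~\ref{prop:converse} is in the spirit of that example. As noted in~\cite{VJ}, they leave the uniqueness of non-steady trajectories open. Theorem~\ref{thm:main} settles it from the empty state on cycle-disjoint graphs. Following FIFO orbits is the idea of~\cite{VJ}, and contraction through a common positive column is Doeblin's classical argument~\cite{Sen}. As far as we know, the two-sided comparison is new, and so are the convergence and perturbation bound that it gives in overload.

\section{The renewal law on a stochastic engine}\label{sec:E}

\paragraph{Model E.} Keep the network data, and fix integers $B\ge1$ and $M\ge0$ and constants $0<c_-\le c_+<\infty$. Sessions are now discrete, and each has at most one request at a time.
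\begin{enumerate}[(E1)]
\item New sessions arrive in class $k$ as independent Poisson processes of rates $\lambda_k$. Finitely many sessions are present at time 0, in any state.
\item A station admits requests in the order in which they joined it, and at most $B$ of its admitted requests are unfinished at any time. While it has any request, it works at total rate 1, divided in any way among the admitted ones.
\item On admission, a class-$k$ request draws a \emph{miss cost} of mean $c_k$, a next class (or exit) from row $k$ of $P$, and a \emph{tool time} of finite mean. Their joint law depends only on $k$, and the draw is independent of the past and of the arrivals. After completion, the session spends the tool time outside the stations and then joins as its next class.
\item Each station has a cache that holds at most $M$ sessions at a time. A request may cost less than its miss cost, a \emph{hit}, only if its session has stayed in that cache since it last completed a request at that station. Every other request costs its miss cost. All costs lie in $[c_-,c_+]$.
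\end{enumerate}
Admission times, the division of effort, evictions and the saving on a hit may follow any rules that do not look into the future. This allows memory-gated admission, partial hits and pinned entries. Now $A_k$ and $D_k$ count requests, and $(a,d,z)$ is the steady regime for the mean miss costs $c_k$.

\begin{theorem}[the engine converges]\label{thm:engine}
In model~E suppose that either
\begin{enumerate}[(i)]
\item the routing graph is one cycle through all stations (a loop if $S=1$) and $\bar\rho_j>1$ for some $j$; or
\item $M=0$ and the routing graph is cycle-disjoint.
\end{enumerate}
Let $\gamma=\beta/3$. From any initial state, almost surely, there are $O(\log t)$ hits by time $t$,
\[
A_k(t)=a_kt+O(t^{1-\gamma}),\qquad D_k(t)=d_kt+O(t^{1-\gamma}),
\]
and a request that joins station $j$ at time $t$ is admitted at time $z_jt+O(t^{1-\gamma})$. The implied constants are random.
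\end{theorem}

\paragraph{Proof idea.} To hit, a session must keep its cache entry for a full lap, and during that lap every request that was waiting at its start is admitted. A linearly growing queue therefore allows only $O(\log t)$ hits. So few hits cannot offset the overload, and a deep queue stays deep with high probability. Poisson arrivals eventually produce such a queue. The engine then has defect $O(t^{2/3})$, and Theorem~\ref{thm:main}(a) applies (Appendix~\ref{app:E}).

\paragraph{What is new.} Consider one queue with LRU eviction and nominal load $\bar\rho>1$. Valse, Samani and Jannesari~\cite[Theorem~1(ii)]{VSJ} prove that hits eventually cease, and that the number of outstanding requests, divided by $t$, has lower limit at least $(\bar\rho-1)/\sum_kc_k$. Theorem~\ref{thm:engine} shows that this ratio converges to $\lambda(1-E[z^{-T}])$. It also gives the waits and the turn mix, and it covers several stages and any eviction rule. Their conclusion about hits under LRU is stronger than our $O(\log t)$. Entering the trap through a Poisson burst and L\'evy's zero--one law is their scheme. Bounding hits by the time spent in the cache adapts the token-time argument of~\cite{VJ}.

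\section{Related work}

\paragraph{Cache collapse.} Lu et al.~\cite{Lu} study the collapse on disaggregated engines with a fluid model of the session population. Huang and Liu~\cite{HL} give paired experiments and a workload condition for draining. The results closest to ours are those of~\cite{VJ,VSJ}, discussed above.

\paragraph{Overloaded queues.} Growth rates in overload are classical for networks with one class per station~\cite{GM,CM}, where the mix of classes plays no role. For a single processor-sharing server they were found by Jean-Marie and Robert~\cite{JR}. For multiclass FIFO networks the closest work is that of Khanin et al.~\cite{KKRV}.

\paragraph{Stability and topology.} Much of the theory of FIFO networks concerns loads of at most 1. Bramson~\cite{Br96} proves convergence to equilibria there when costs depend only on the station. Rybko and Stolyar~\cite{RS} and Chen and Zhang~\cite{CZ} prove stability for particular networks or under sufficient conditions on the costs. Rings with station-dependent costs are stable below capacity under every work-conserving policy~\cite{DW,TG}. Rings joined acyclically also appear in characterizations of universal stability for adversarial packet routing~\cite{Go,ABS}. Theorem~\ref{thm:main} holds at every load, but the contribution we claim concerns overload.

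\section{Limitations}

\paragraph{The network law.} We have not optimized $\beta$. For model~F, \cite[Theorem~1(b)]{VJ} is more precise: it gives an exact virtual origin and a transient governed by the second root of the recursion. We do not extend that refinement. We need finitely many classes and strictly positive costs. Proposition~\ref{prop:converse} concerns some workload on a given graph, and other workloads on that graph may converge.

\paragraph{The engine.} Model~E has additive costs and a constant speed. It does not cover batching gains that depend on the mix, preemptions that lose work, or prefixes shared between sessions. Caches are treated only on a single overloaded ring. We give no useful estimate of the time at which the trap begins.

\section{Conclusion}

The self-similar regime of a trapped FIFO server extends to every finite-class network with positive costs and disjoint cycles. No larger family of graphs has this property for all workloads. The convergence tolerates sublinear errors, and it therefore holds almost surely for an overloaded stochastic ring with finite caches, under the assumptions of model~E.

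\appendix
\section{Model N: proofs}\label{app:N}

Here $C$ denotes a finite constant that may change from line to line. It depends only on the network and on one steady regime, fixed in advance.

\begin{lemma}[idle time]\label{lem:idle}
Take a path with $D_k\le A_k$ and a station $j$. Let $J$ be continuous and non-decreasing with $J(0)=0$, and constant on every interval on which $V_j>0$. If $|x-\sum_{k\in\cK_j}c_kD_k(x)-J(x)|\le e$ on $[0,t]$, then $|J-I_j|\le e$ on $[0,t]$.
\end{lemma}

\begin{proof}
For $x'\le x$ we have $x'-W_j(x')\le x'-\sum_{k\in\cK_j}c_kD_k(x')\le J(x)+e$. So $I_j(x)\le J(x)+e$.

If $V_j>0$ on $[0,x]$, then $J(x)=0\le I_j(x)$. Otherwise let $x'$ run through zeros of $V_j$ in $[0,x]$ that tend to the supremum of those zeros. Then $J(x')\to J(x)$, and $I_j(x)\ge x'-W_j(x')\ge J(x')-e$.
\end{proof}

\begin{lemma}[regimes, defects, components]\label{lem:basic}
\leavevmode
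\begin{enumerate}[(i)]
\item A steady regime exists. Each one has $a>0$ and gives a solution $A_k=a_kt$, $D_k=d_kt$, with $V_j=(z_j-1)t$.
\item A solution with initial mass $m$ has defect at most $m$ on every interval $[0,t]$.
\item In a cycle-disjoint graph, each strongly connected component is a cycle or a single vertex without a loop.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $z\in[1,\infty)^S$, the first two equations of \eqref{eq:steady} give $a(z)=\sum_{n\ge0}(P^\top Z^{-1})^n\lambda$, where $Z=\mathrm{diag}(z_{j(k)})$. This is continuous in $z$, at most $\bar a$, and positive because $\bar a$ is. So $z\mapsto(\max(1,\rho_j(z)))_j$ maps the box $\prod_j[1,\max(1,\bar\rho_j)]$ continuously to itself, and Brouwer's theorem gives a fixed point.

For the linear path, (N1) is the first equation of \eqref{eq:steady}. If $z_j>1$, then $\rho_j=z_j$, the idle time is 0 and $V_j=(z_j-1)t$. If $z_j=1$, then $V_j=0$ and the idle time is $(1-\rho_j)t$, with $\rho_j\le1$. This gives (N2), and (N3) reads $d_kz_jt=a_kt$.

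(ii) (D1) follows from (N1), and (D2) holds exactly by Lemma~\ref{lem:idle}. For (D3), if $x\ge V_j(0)$, then by continuity $x=x'+V_j(x')$ for some $x'\le x$, and (N3) applies. If $x<V_j(0)$, then $0\le D_k(x)\le D_k(V_j(0))=A_k(0)\le m$, and we take $x'=0$.

(iii) Every edge inside a component lies on a cycle. Two such edges leaving one vertex would give two distinct cycles through it. So in a component with an edge, each vertex has exactly one outgoing edge inside the component, which is therefore a cycle.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
By induction, all the functions $u_n$, $w_n$ and $X_{n,k}$ are Lipschitz, non-decreasing and zero at 0. Taking $s'=s$ and $s'=0$ in \eqref{eq:orbit} gives
\begin{equation}\label{eq:value}
u_{n+1}\ge\max(u_n,w_n).
\end{equation}
On the relatively open set $\{u_{n+1}>u_n\}$, the function $u_n-w_n$ is strictly below its running maximum, so that maximum is locally constant. On the set $\{u_{n+1}=u_n\}$, these two Lipschitz functions have the same derivative almost everywhere. Hence, for almost every $s$,
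\begin{equation}\label{eq:deriv}
u_{n+1}'(s)\in\{u_n'(s),\,w_n'(s)\}.
\end{equation}

\emph{Step 1: normalization.} Let $v_0=1$ and $v_{n+1}=z_{j_n}v_n$. Define a vector $Y_n(s)$, indexed by $\{0\}\cup\cK(n-1)$, by
\[
Y_{n,0}=\frac{u_n}{v_n},\qquad Y_{n,k}=\frac{X_{n,k}}{d_kv_n}.
\]
For $l\in\cK(n)$ define a vector $q_l$ on the same index set by $q_{l,0}=\tilde\lambda_l/a_l$ and $q_{l,k}=d_kP_{kl}/a_l$. Inside the component, only classes of $\cK(n-1)$ feed $l$. So $q_l$ is a probability vector, by \eqref{eq:steady}. With $j=j_n$, so is $\bar q_j=\sum_{l\in\cK_j}(c_la_l/\rho_j)q_l$. Since $d_lv_{n+1}=a_lv_n$,
\begin{equation}\label{eq:norm}
Y_{n+1,l}=q_l\cdot Y_n,\qquad \frac{w_n}{v_{n+1}}=\frac{\rho_j}{z_j}\,\bar q_j\cdot Y_n,\qquad \frac{u_n}{v_{n+1}}=\frac1{z_j}\,Y_{n,0}.
\end{equation}

Define two stochastic matrices $R_n^{\rm wait}$ and $R_n^{\rm free}$, with rows indexed by $\{0\}\cup\cK(n)$. In both, row $l$ is $q_l$. Row 0 is $\bar q_j$ in $R_n^{\rm wait}$, and the unit vector at 0 in $R_n^{\rm free}$. The factors $\rho_j/z_j$ and $1/z_j$ are both at most 1, and at least one of them equals 1. So \eqref{eq:value}--\eqref{eq:norm} give, componentwise,
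\begin{equation}\label{eq:two}
Y_{n+1}(s)\ge R_n^{\sigma_n^*}Y_n(s)\quad\text{for all }s,\qquad
Y_{n+1}'(s)\le R_n^{\sigma_n(s)}Y_n'(s)\quad\text{for almost all }s.
\end{equation}
Here $\sigma_n^*$ is ``wait'' if $z_{j_n}>1$ and ``free'' otherwise, and $\sigma_n(s)$ is the alternative that holds in \eqref{eq:deriv}.

\emph{Step 2: a common positive column.} Call $k_1,\dots,k_h$ a \emph{chain} of length $h$ if these classes belong to the component, $\tilde\lambda_{k_1}>0$, and $P_{k_ik_{i+1}}>0$ for each $i<h$. Since $a>0$, every class of the component ends a chain, and hence one of length at most $K$.

Let $r\le\infty$ be the supremum of the lengths of chains. Initial segments of chains are chains, and there are finitely many stations. So some station starts chains of every finite length $h\le r$. Choose this station as $j_0$, and let $L\ge K$ be a multiple of $p$. We claim that for every choice of $\sigma_0,\dots,\sigma_{L-1}$,
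\begin{equation}\label{eq:col}
\text{all entries in column 0 of }R_{L-1}^{\sigma_{L-1}}\cdots R_0^{\sigma_0}\text{ are positive.}
\end{equation}

Write $(n+1,i)\to(n,i')$ if entry $(i,i')$ of $R_n^{\sigma_n}$ is positive. We must show that every $(L,i)$ leads to $(0,0)$. A chain of length $h\le n$ with $k_h\in\cK(n-1)$ gives
\[
(n,k_h)\to(n-1,k_{h-1})\to\dots\to(n-h+1,k_1)\to(n-h,0),
\]
whatever the $\sigma$'s are. If $\sigma_{n-1}$ is ``wait'', then row 0 is a positive combination of all the other rows, so $(n,0)$ also leads to $(n-h,0)$.

We show by induction on $n\le L$ that $(n,0)$ leads to $(0,0)$. This is trivial for $n=0$. For $n\ge1$ there are three cases.
\begin{itemize}
\item If $\sigma_{n-1}$ is ``free'', then $(n,0)\to(n-1,0)$.
\item If $\sigma_{n-1}$ is ``wait'' and $n\le r$, take a chain of length $n$ that starts at $j_0$. It ends in $\cK(n-1)$, so $(n,0)$ leads to $(0,0)$.
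\item If $\sigma_{n-1}$ is ``wait'' and $n>r$, take any chain that ends in $\cK(n-1)$. Its length satisfies $1\le h\le r<n$, so $(n,0)$ leads to $(n-h,0)$.
\end{itemize}
This completes the induction. Finally, each $(L,l)$ with $l\ne0$ leads to $(L-h,0)$ for some $h\le K\le L$. This proves \eqref{eq:col}.

There are finitely many choices of the $\sigma$'s, so the entries in \eqref{eq:col} are at least some $\varepsilon\in(0,1/2]$. By periodicity, the same bound holds for each block of $L$ steps that starts at a multiple of $L$.

\emph{Step 3: contraction.} Fix $s$ and put
\[
\bar y_n=\max_iY_{n,i}',\qquad \underline Y_n=\min_iY_{n,i}(s),\qquad g_n=\int_0^s\bar y_n-\underline Y_n .
\]
Since $Y_n(0)=0$, every coordinate of $Y_n(s)$ lies between $\underline Y_n$ and $\int_0^s\bar y_n$. So any two coordinates differ by at most $g_n$. By \eqref{eq:two}, $\bar y_n$ is non-increasing in $n$ almost everywhere, and $\underline Y_n$ is non-decreasing in $n$. Thus $g_n$ is non-increasing.

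For $n$ a multiple of $L$, iterate \eqref{eq:two} $L$ times and use Step~2:
\[
\bar y_{n+L}\le\varepsilon Y_{n,0}'+(1-\varepsilon)\bar y_n\quad\text{a.e.},\qquad
\underline Y_{n+L}\ge\varepsilon Y_{n,0}(s)+(1-\varepsilon)\underline Y_n .
\]
Integrate the first inequality over $[0,s]$ and subtract the second. The terms in $Y_{n,0}$ cancel, leaving $g_{n+L}\le(1-\varepsilon)g_n$.

The Lipschitz bound on the initial data gives $g_0\le Cs$. So $g_n\le C\theta^ns$ with $\theta=(1-\varepsilon)^{1/L}$. For $n\ge L$ we also have $Y_{n,0}(s)\ge\underline Y_L\ge\varepsilon Y_{0,0}(s)=\varepsilon s$. Hence
\[
|Y_{n,k}(s)-Y_{n,0}(s)|\le C\theta^nY_{n,0}(s).
\]
Multiplying by $d_kv_n$ finishes the proof.
\end{proof}

\begin{lemma}[approximate solutions follow the recursion]\label{lem:shadow}
Suppose that on $[0,t]$ a path satisfies (D2) and (D3) at the stations of a component, and that for each class $l$ of the component
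\begin{equation}\label{eq:local}
\Bigl|A_l(x)-\tilde\lambda_lx-\sum_{k\text{ in the component}}P_{kl}D_k(x)\Bigr|\le e\qquad(x\le t).
\end{equation}
Then there are initial data on $[0,t]$ for which
\[
|D_k(u_n(s))-X_{n,k}(s)|\le\Lambda^{n+1}e\qquad\text{whenever }k\in\cK(n-1)\text{ and }u_n(s)\le t .
\]
The constant $\Lambda>1$ depends only on the network.
\end{lemma}

\begin{proof}
Let $e_n$ be the supremum of the left side at step $n$, over these $k$ and $s$.

Each $I_j$ is non-decreasing, so (D2) gives $c_k(D_k(x)-D_k(x'))\le x-x'+2e$ for $x'\le x\le t$. Put
\[
X_{0,k}(s)=\inf_{0\le s'\le s}\bigl(D_k(s')+(s-s')/c_k\bigr).
\]
This function is non-decreasing, $1/c_k$-Lipschitz and zero at 0, and it lies between $D_k-2e/c_k$ and $D_k$. So $e_0\le Ce$.

Now let $j=j_n$, $x=u_n(s)$ and $y=u_{n+1}(s)$, and suppose $y\le t$. Then $x\le y$. By \eqref{eq:orbit} and \eqref{eq:local}, for all $s'\le s$ and $l\in\cK_j$,
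\begin{equation}\label{eq:close}
|A_l(u_n(s'))-X_{n+1,l}(s')|\le e+Ke_n,\qquad |W_j(u_n(s'))-w_n(s')|\le\Delta:=C(e+e_n).
\end{equation}
The map $u_n$ takes $[0,s]$ onto $[0,x]$, and the maximum in \eqref{eq:orbit} is nonnegative. So that maximum is within $\Delta$ of $I_j(x)$, and
\[
|y-W_j(x)-I_j(x)|\le2\Delta .
\]
For $x'\in[x,y]$ we then have $x'-W_j(x')\le y-W_j(x)\le I_j(x)+2\Delta$. So $0\le I_j(y)-I_j(x)\le2\Delta$, and (D2) gives
\[
\Bigl|\sum_{l\in\cK_j}c_lD_l(y)-W_j(x)\Bigr|\le4\Delta+e .
\]

By (D3) there is a time $x''$ with $|D_l(y)-A_l(x'')|\le e$ for all $l\in\cK_j$. Hence $|W_j(x'')-W_j(x)|\le4\Delta+Ce$. By monotonicity, the differences $A_l(x'')-A_l(x)$ are all nonnegative or all nonpositive. So each is at most $(4\Delta+Ce)/c_l$ in absolute value. With \eqref{eq:close}, this gives
\[
|D_l(y)-X_{n+1,l}(s)|\le C(e+e_n).
\]
Thus $e_{n+1}\le C(e+e_n)$, and the lemma follows by induction.
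\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a steady regime, and take a path with defect at most $e\le t$ on $[0,t]$, where $t>0$. Order the components so that all edges between them go forward.

Consider one component. Suppose that for some $\beta'\in(0,1]$, all classes of earlier components satisfy $|D_k(x)-d_kx|\le Ct(e/t)^{\beta'}$ on $[0,t]$. For the first component this is vacuous, and we take $\beta'=1$. By (D1), the hypotheses of Lemma~\ref{lem:shadow} hold with the error
\[
e'=Ct(e/t)^{\beta'},\qquad e\le e'\le Ct .
\]

Let $k$ be a class of the component and let $x\le t$. Call $n$ \emph{admissible} if $n\ge L$ and $k\in\cK(n-1)$. Among any $p$ consecutive integers that are at least $L$, one is admissible. The function $u_n$ is continuous, with $u_n(0)=0$ and $u_n(s)\ge s$. So $u_n(s)=x$ for some $s\le x$. For every admissible $n$, Lemmas~\ref{lem:orbit} and~\ref{lem:shadow} give
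\[
|D_k(x)-d_kx|\le C\theta^nt+\Lambda^{n+1}e' .
\]

If $e'=0$, let $n\to\infty$. Otherwise take the least admissible $n$ with $(\Lambda/\theta)^n\ge t/e'$. Then $\theta^nt\le\Lambda^ne'$. By minimality and $e'\le Ct$, we also have $(\Lambda/\theta)^n\le Ct/e'$. Put
\[
\beta_0=\frac{\log(1/\theta)}{\log(\Lambda/\theta)}\in(0,1),
\]
so that $\Lambda=(\Lambda/\theta)^{1-\beta_0}$. We obtain
\[
|D_k(x)-d_kx|\le C\Lambda^ne'\le Ct(e'/t)^{\beta_0}\le Ct(e/t)^{\beta'\beta_0}.
\]
Induction over the components proves the bound in (a) for every $D_k$. The bound for $A_k$ follows from (D1) and \eqref{eq:steady}.

Part (b) follows from (a) and Lemma~\ref{lem:basic}(i)--(ii). Any other steady regime gives a solution with $m=0$. It therefore has the same $a$ and $d$, and hence the same $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Two distinct cycles that meet lie in one strongly connected component, which then has at least two vertices. Let $\Gamma$ be a shortest cycle in that component. Suppose that $\Gamma$ contained every vertex of the component. Another cycle would supply an edge outside $\Gamma$, and this edge would close a shorter cycle. So we can pick a station 1 on $\Gamma$ and a station 2 in the component but off $\Gamma$.

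Use two routes, each with arrival rate 1 and with one class per visit.
\begin{itemize}
\item The first starts at station 1, goes once around $\Gamma$, and follows a shortest path to station 2, where it ends.
\item The second follows a shortest path from station 2 to station 1, where it ends.
\end{itemize}
The last visit of the first route costs 3, the last visit of the second costs 2, and all other visits cost $1/10$.

Any other station on these routes has at most three classes, so its load is at most $3/10$ and its $z_j$ equals 1. Equation \eqref{eq:steady} reduces to
\[
z_1=\max\Bigl(1,\ \frac1{10}+\frac1{10z_1}+\frac2{z_2}\Bigr),\qquad z_2=\max\Bigl(1,\ \frac1{10}+\frac3{z_1^2}\Bigr).
\]
One solution is $(z_1,z_2)=(1,3.1)$, because $0.2+2/3.1<1$. Another has $z_2=1$ and $z_1>2.1$ the positive root of $z_1=2.1+1/(10z_1)$, because $0.1+3/2.1^2<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pipe}]
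The routing graph is a cycle or a path, so Theorem~\ref{thm:main} applies and it suffices to exhibit a steady regime. Since $z\ge\zeta_j$, we have $\omega_j\le z$, with equality when $\zeta_j=z$. So $y_S=z$. Put $y_0=1$ and
\[
z_j=\frac{y_j}{y_{j-1}},\qquad a_{jk}=\frac{\lambda G_kz^{1-k}}{y_{j-1}},\qquad d_{jk}=\frac{\lambda G_kz^{1-k}}{y_j}.
\]
Then $a_{11}=\lambda$, $a_{j+1,k}=d_{jk}$ and $a_{1,k+1}=(G_{k+1}/G_k)d_{Sk}$. Also $\rho_j=\omega_j/y_{j-1}$, so $\max(1,\rho_j)=z_j$. This is \eqref{eq:steady}, and (a) and (b) follow. Sessions complete at rate
\[
\sum_kd_{Sk}\Bigl(1-\frac{G_{k+1}}{G_k}\Bigr)=\lambda\sum_k(G_k-G_{k+1})z^{-k}=\lambda E[z^{-T}],
\]
which gives (c).
\end{proof}

\section{Model E: proofs}\label{app:E}

Constants may now depend on all the parameters of model~E. Let $Q(x)$ be the number of requests that wait for admission at time $x$, over all stations, taken right-continuous.

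Put $\kappa=S(B+1/c_-)$. A closed interval of length $\ell$ contains at most $\kappa(1+\ell)$ admissions and at most $\kappa(1+\ell)$ completions. Indeed, at each station, all but at most $B$ of the requests counted receive their whole cost inside the interval.

By (E3), the draws of the successive class-$k$ admissions after any fixed time can be read from an i.i.d.\ sequence. These sequences are independent of each other, of the later arrivals and of the past.

\begin{lemma}[a deep queue allows few hits]\label{lem:hits}
In case (i) of Theorem~\ref{thm:engine}, suppose that $Q(x)\ge\delta(b+x)$ on $[0,\tau)$, where $\delta,b>0$ and $\delta b\ge2\kappa$. Then for $t\le\tau$, the number of hits admitted in $(0,t]$ is at most
\[
SM\Bigl(1+\frac{\log(1+t/b)}{\log(1+\delta/(2\kappa))}\Bigr).
\]
\end{lemma}

\begin{proof}
To a hit at station $j$ attach the interval $[\sigma,\sigma')$ from its session's previous completion at $j$ to its admission. The session is in the cache of $j$ throughout this interval. Intervals of one session at one station are disjoint, so each time lies in at most $SM$ intervals. In particular, at most $SM$ of the hits counted have $\sigma\le0$.

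Let $\sigma>0$. During $[\sigma,\sigma']$ the session joins every station of the ring and is admitted there. By (E2), every request that was waiting just before $\sigma$ is admitted in $[\sigma,\sigma']$. So
\[
\delta(b+\sigma)\le Q(\sigma-)\le\kappa(1+\sigma'-\sigma),
\]
and hence $\sigma'-\sigma\ge\delta(b+\sigma)/(2\kappa)$. The integral of $dx/(b+x)$ over the interval is therefore at least $\log(1+\delta/(2\kappa))$. These integrals sum to at most $SM\log(1+t/b)$.
\end{proof}

\begin{lemma}[a deep queue stays deep]\label{lem:deep}
In case (i) there are $\delta>0$ and an integer $b\ge2\kappa/\delta$ with the following property. For any fixed time $t_0$, on the event $Q(t_0)\ge b$, the conditional probability given the past that
\[
Q(t_0+x)\ge\delta(b+x)\quad\text{for all }x\ge0
\]
is at least $1/2$.
\end{lemma}

\begin{proof}
Shift $t_0$ to 0. Let $\delta\le1/4$ and $b\ge2\kappa/\delta$, to be chosen later. Constants $C$ do not depend on $\delta$ or $b$, and constants $C_\delta$ do not depend on $b$. Let $\Omega$ be the event on which, for every class:
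\begin{itemize}
\item the number of new arrivals in $(0,x]$ is within $\delta(b+x)$ of its mean, for all $x$;
\item the sums of the first $n$ miss costs, of the first $n$ indicators of each next class, and of the first $n$ tool times drawn after time 0 are within $\delta(b+n)$ of their means, for all $n$.
\end{itemize}
This event is independent of the past. By the strong law of large numbers, $P(\Omega)\to1$ as $b\to\infty$ with $\delta$ fixed.

Work on $\Omega$, and suppose that $\tau=\inf\{x:Q(x)<\delta(b+x)\}$ is finite. Then $Q(\tau)\le\delta(b+\tau)$. For $x\le b/(4\kappa)$ we have $Q(x)\ge b-\kappa(1+x)\ge b/2>\delta(b+x)$. So
\begin{equation}\label{eq:tau}
\tau\ge b/(4\kappa),\qquad b+\tau\le5\kappa\tau .
\end{equation}

Let $n_k$ be the number of class-$k$ admissions in $(0,\tau]$, so that $\sum_kn_k\le\kappa(1+\tau)$. The tool times drawn at these admissions sum to at most $C(b+\tau)$. So at most $C\delta(b+\tau)$ of them exceed $1/\delta$. Of the others, at most $\kappa(1+1/\delta)$ are in progress at $\tau$.

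Consider a new class-$l$ arrival in $(0,\tau]$, or an admission in $(0,\tau]$ that drew next class $l$. It leads to its own class-$l$ admission by time $\tau$, unless at $\tau$ the session is still running, in the tool call, or waiting. Therefore
\[
n_l\ge\lambda_l\tau+\sum_kP_{kl}n_k-C\delta(b+\tau)-C_\delta .
\]
The matrix $(I-P^\top)^{-1}$ is nonnegative, so $n_l\ge\bar a_l\tau-C\delta(b+\tau)-C_\delta$.

Take $j$ with $\bar\rho_j>1$. This station does at most $\tau$ units of work in $(0,\tau]$, and all but $B$ of the requests it admitted have finished. By Lemma~\ref{lem:hits} there are at most $C_\delta(1+\tau/b)$ hits, and each saves at most $c_+$. Hence
\[
\tau\ge\sum_{k\in\cK_j}c_kn_k-C\delta(b+\tau)-C_\delta(1+\tau/b)\ge\bar\rho_j\tau-C\delta(b+\tau)-C_\delta(1+\tau/b).
\]
Dividing by $\tau$ and using \eqref{eq:tau} gives $\bar\rho_j-1\le C\delta+C_\delta/b$. Choose $\delta$ small, and then $b$ so large that this inequality fails and $P(\Omega)\ge1/2$. Then $\tau=\infty$ on $\Omega$.
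\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:engine}]
\emph{Hits.} In case (ii) there are none. In case (i), take $\delta$ and $b$ from Lemma~\ref{lem:deep}. Let $\mathcal T$ be the event that, for some integer $n$, we have $Q(n+x)\ge\delta(b+x)$ for all $x\ge0$.

With a probability $p_0>0$ that does not depend on $n$ or on the past, at least $b+2\kappa$ sessions arrive in $(n,n+1]$. In that case $Q(n+1)\ge b$. So the conditional probability of $\mathcal T$, given the history up to time $n$, is at least $p_0/2$. By L\'evy's zero--one law these conditional probabilities converge almost surely to the indicator of $\mathcal T$. Hence $P(\mathcal T)=1$. Lemma~\ref{lem:hits}, applied from the random time $n$, gives $O(\log t)$ hits by time $t$.

\emph{The defect.} All bounds below hold almost surely, uniformly in $x\le t$. There are $O(t)$ admissions by time $t$, and in each class admissions and completions differ by $O(1)$. By the law of the iterated logarithm, the arrival counts, routing counts and sums of miss costs are within $O(t^{2/3})$ of their means.

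The tool times drawn by time $t$ sum to $O(t)$, so $O(\sqrt t)$ of them exceed $\sqrt t$. At most $\kappa(1+\sqrt t)$ of the others are in progress at time $x$. The initial sessions contribute $O(1)$. So $O(\sqrt t)$ sessions are in tool calls at time $x$, and (D1) holds with error $O(t^{2/3})$.

The busy time of station $j$ up to time $x$ is, within $O(1)$, the total cost of the requests it has admitted. Hits change this total by $O(\log t)$. So the busy time is $\sum_{k\in\cK_j}c_kD_k(x)+O(t^{2/3})$. Lemma~\ref{lem:idle}, with $J$ the true idle time, gives (D2) with error $O(t^{2/3})$.

For (D3), take the last request that station $j$ has admitted by time $x$, and let $x'$ be the time at which it joined. Put $x'=0$ if there is no such request or if it was present initially. By (E2),
\[
A_k(x'-)-B\le D_k(x)\le A_k(x')\qquad(k\in\cK_j),
\]
where $A_k(0-)=0$. Each $D_l$ jumps by at most $B$, so by (D1) the jumps of $A_k$ are $O(t^{2/3})$. This gives (D3).

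\emph{Conclusion.} The engine has defect $O(t^{2/3})$ on $[0,t]$. For large $t$, Theorem~\ref{thm:main}(a) gives the estimates for $A_k$ and $D_k$, with error $O(t^{1-\beta/3})$.

Put $\alpha_j=\sum_{k\in\cK_j}a_k>0$. A request that joins station $j$ at time $t$ has rank $\alpha_jt+O(t^{1-\gamma})$ in that station's order. By time $y$ the station has admitted $\alpha_jy/z_j+O(y^{1-\gamma})$ requests, in that order. So the request is admitted at time $z_jt+O(t^{1-\gamma})$.
\end{proof}

\end{document}
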